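# Space-Time Covariances of Nonlinear Langevin Equations with Local Interactions: The Diffusion Cascade at Almost Every Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Space-time covariance functions derived from linear Langevin equations have Fourier modes that decay exponentially in the time lag $\tau$. Heuristic arguments predict that nonlinear diffusion produces a stretched exponential instead, an effect known as the diffusion cascade. We prove this for generic coupling in the following setting. The equilibrium state is a Gaussian Spartan random field in $d\le3$ dimensions. The kinetic coefficient is $1+g\,a(x)$, where $a$ is a non-constant function of the local field value, $|a|\le1$ and $|g|<1$.

For conserved dynamics and all but countably many $g$, no band of wavevectors decays exponentially. If $a$ is bounded and analytic in a strip and $d=2,3$, the covariance in a band at distance $\kappa>0$ from the origin is eventually at most $\exp(-c\kappa\sqrt{\tau\log\tau})$, for every $g$. For almost every $g$, the order $\sqrt{\tau\log\tau}$ is attained along a sequence of lags. Under a further condition on the Hermite coefficients of $a$, the stretching exponent is $1/2$ for almost every $g$ in $d=1,2,3$. For non-conserved dynamics, under the Hermite condition and for all but countably many $g$, the relaxation rate grows linearly in the wavenumber, whereas the linear theory gives the fourth power.

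## 1. Introduction

Interpolation and forecasting of space-time data rest on a covariance model, and a physically motivated model can be obtained from an equation of motion. Hristopulos and Tsantili [1] let the Spartan spatial random field (SSRF) of [2] relax to equilibrium through a Langevin equation. They found the Fourier modes of the covariance to be

$$\tilde C(k,\tau)=\tilde C(k,0)\,e^{-\omega(k)|\tau|},\tag{1}$$

with $\omega$ a polynomial. Later constructions also use linear equations [3,4]. Such covariances are offered in [1] as effective descriptions of diffusive systems, and the extension to nonlinear Langevin equations is left open. Since real transport coefficients depend on the field, one would like to know whether (1) survives this dependence.

There is a physical reason to doubt it. A nonlinearity can split a wave of wavevector $k$ into $n$ waves of wavevector $k/n$. In a diffusive system these relax at the joint rate $D|k|^2/n$, so ever larger $n$ should dominate at long lags. Edwards and Schwartz argued for stretched exponentials in nonlinear stochastic field equations by a related mechanism [5]. For nonlinear diffusion, the two-wave contribution was computed in [6]. Delacrétaz then predicted a *diffusion (or diffuson) cascade*, with decay roughly $\exp(-\sqrt{D|k|^2\tau})$, and noted that perturbative control is lost at the longest times [7]. Selected diagrams have since been studied at all orders [8].

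Simulations of a one-dimensional lattice gas support the power $\sqrt\tau$, but not the predicted dependence on $k$ [9]. Quantitative homogenization theory [10,11] gives errors that are powers of $\tau$, which is too coarse to detect the cascade. The stretched-exponential bounds of [12] concern other observables and come from rare empty regions. We know of no proof of the cascade in any model.

Our goal is to prove it for the dynamics in which the SSRF remains the equilibrium state and the kinetic coefficient is $1+g\,a(x)$, with $|a|\le1$ and $|g|<1$. The coupling need not be small.

- Theorem 1 bounds the relaxation rates for all but countably many $g$. In the conserved case they all vanish.
- Theorem 2 gives the same vanishing for a class of interacting Brownian particles.
- Theorem 3 is the main result. For conserved dynamics in $d=2,3$, under conditions (S) and (H) of Section 3.3, the logarithm of the covariance has order $-|k|\sqrt{\tau\log\tau}$. The upper bound on the covariance holds for every $g$. The lower bound holds in the mean over $g$, and for almost every $g$ up to a factor $\log\log\tau$ in the exponent. In $d=1$ a further gap of $\sqrt{\log\tau}$ remains.

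The lower bounds avoid summing diagrams. The semigroup is a bounded analytic function of $g$ on a domain that does not shrink with time. A slowly decaying first-order term therefore cannot be cancelled by higher orders, except at rare couplings. The upper bound estimates the cost of creating each additional wave of very small wavenumber.

Section 2 collects facts on Gaussian fields, and Section 3 defines the dynamics. Section 4 studies the dependence on the coupling. Section 5 treats the relaxation rates and Section 6 the cascade. Section 7 gives our conclusions.

## 2. Mathematical Preliminaries

Let $d\in\{1,2,3\}$, $\eta_0,\xi,\mu>0$ and $\eta_1>-2\sqrt\mu$. Put

$$P(k)=\frac{1+\eta_1\xi^2|k|^2+\mu\xi^4|k|^4}{\eta_0\xi^d},\qquad p_0=\min P>0,\qquad p_1=\max_{|k|\le1}P .$$

The SSRF $X$ is the centered Gaussian field with energy $\mathcal H[x]=\frac12\int x\,P(-i\nabla)x\,ds$. Its spectral measure is $\nu(dq)=dq/[(2\pi)^dP(q)]$. The curvature term makes $\nu$ finite, so nonlinear functions of $X(s)$ are defined without a cutoff.

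Expectations are written $\langle\cdot\rangle$. The space $L^2$ consists of the complex square-integrable functionals of $X$, with inner product $(F,G)=\langle\bar FG\rangle$.

Every $F\in L^2$ has a Wiener–Itô expansion with symmetric kernels [13],

$$F=\sum_{n\ge0}I_n(h_n),\qquad \|F\|^2=\sum_n n!\int|h_n|^2\,d\nu^n .$$

We call $\mathbf q=(q_1,\dots,q_n)$ a *configuration of waves*, and $K=\sum q_i$ its total wavevector. The Wick powers are $:\!X(s)^j\!:\,=I_j(e^{iK\cdot s})$. A symmetric function of the configuration acts on $L^2$ by multiplying the kernels; for example, translation by $s$ acts as $e^{iK\cdot s}$. We say that $F$ is *supported* on a set of configurations if its kernels vanish elsewhere.

For a set $B=-B$ of wavevectors, let $X_B$ be the part of $X$ with spectrum in $B$. Multiplication by a function of $X_B$ affects only the waves in $B$. Multiplication by $X_B(s)$ adds or removes one such wave. For every positive function $\phi$, the usual bounds on creation and annihilation operators give

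$$\|X_B(s)F\|\le\nu(B)^{1/2}\|F\|+2\Big(\int_B\frac{d\nu}{\phi}\Big)^{1/2}\Big(F,\sum_{q_i\in B}\phi(q_i)\,F\Big)^{1/2}.\tag{2}$$

Fix $\alpha=0$ for non-conserved dynamics or $\alpha=1$ for conserved dynamics, and set

$$\omega(q)=|q|^{2\alpha}P(q),\qquad\Omega(\mathbf q)=\sum_i\omega(q_i),\qquad \mathcal D=\{F\in L^2:(F,\Omega F)<\infty\}.$$

The gradient $\mathbf DF(s)=\nabla_s^\alpha\,\delta F/\delta x(s)$ is defined on $\mathcal D$ by

$$\mathbf DI_n(h)(s)=n\,I_{n-1}\Big(\int(-iq)^\alpha e^{-iq\cdot s}\,h(\cdot,q)\,\frac{dq}{(2\pi)^d}\Big).\tag{3}$$

It takes values in the square-integrable functions of $(s,X)$, which are vector-valued when $\alpha=1$. On that space we call the Fourier variable $q$ in (3) the *marked wave*. A function $w$ of the configuration acts there through the unmarked waves, and $w^+$ denotes $w$ evaluated with the marked wave included. For bounded $w$, and for a bounded function $m$ of the marked and unmarked waves, (3) gives

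$$\mathbf Dw=w^+\mathbf D,\qquad\|m\,\mathbf DF\|^2=\Big(F,\sum_i\omega(q_i)\,|m(q_i;\mathbf q\setminus q_i)|^2\,F\Big).\tag{4}$$

In particular, $\|\mathbf DF\|^2=(F,\Omega F)$.

## 3. Langevin Equations with a Field-Dependent Kinetic Coefficient

### 3.1 Definition of the Dynamics

Throughout, $a:\mathbb R\to[-1,1]$ is measurable and not almost everywhere constant. We put $\Gamma=1+ga$ with $-1<g<1$. Models A and B of [14] with kinetic coefficient $\Gamma$ read formally

$$\partial_tX=-\Gamma(X)\frac{\delta\mathcal H}{\delta x}+\sqrt{2\Gamma(X)}\,\zeta\qquad(\alpha=0),$$

$$\partial_tX=\nabla\cdot\Big(\Gamma(X)\nabla\frac{\delta\mathcal H}{\delta x}+\sqrt{2\Gamma(X)}\,\boldsymbol\zeta\Big)\qquad(\alpha=1).$$

The noises are white, and the products are understood so that detailed balance holds. We give these equations their precise meaning through the forms

$$\mathcal E_\phi(F,G)=\int\big\langle\phi(X(s))\,\overline{\mathbf DF(s)}\cdot\mathbf DG(s)\big\rangle\,ds,\qquad F,G\in\mathcal D .$$

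Since $(1-|g|)\mathcal E_1\le\mathcal E_\Gamma\le(1+|g|)\mathcal E_1$, the form $\mathcal E_\Gamma$ is closed. By the chain rule it is a Dirichlet form [15]. Let $H_g\ge0$ be the associated self-adjoint operator. Then $e^{-tH_g}$ is the transition semigroup of a stationary reversible process whose law at each time is the SSRF. It commutes with translations, and $H_0=\Omega$.

### 3.2 Band Covariances

The space-time covariance is

$$C(s,\tau)=\big(X(s),e^{-|\tau|H_g}X(0)\big)=\int e^{ik\cdot s}\,\tilde C(k,\tau)\,\frac{dk}{(2\pi)^d}.$$

At $g=0$ its modes are given by (1). For $\alpha=0$ this is the model of [1].

A *band* is a non-empty bounded open set $U$ of wavevectors. With $f=I_1(1_U)$ and $\tau\ge0$, its covariance is

$$C_U(\tau)=\int_U\tilde C(k,\tau)\,\frac{dk}{(2\pi)^d}=\|e^{-\tau H_g/2}f\|^2 .$$

This is positive, non-increasing in $\tau$ and increasing in $U$.

The *rate* of a function $\Phi(t)$ is $\liminf_{t\to\infty}\big(-t^{-1}\log\|\Phi(t)\|\big)$. We write $\Lambda_U(g)$ for the rate of $C_U$, which is also the rate of $e^{-tH_g}f$.

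### 3.3 Conditions on the Nonlinearity

Expand $a(X(s))=\sum_jb_j:\!X(s)^j\!:$. The Hermite coefficients $b_j$ are also the Taylor coefficients of the entire function $\bar a$ given for real $z$ by $\bar a(z)=\langle a(z+X(0))\rangle$. They always satisfy

$$|b_j|\ge j^{-2j}\quad\text{for infinitely many }j.\tag{5}$$

Otherwise $\bar a$ would have order at most $1/2$. Being bounded on the real axis, it would be constant by the Phragmén–Lindelöf theorem, and so would $a$.

Some results need one of the following conditions.

**(S)** The function $a$ extends to a bounded holomorphic function on a strip $|\operatorname{Im}z|<\sigma$.

**(H)** There is $B\ge2$ such that, for every large $m$, some $j\in[m,Bm]$ has $|b_j|\ge j^{-Bj}$.

Both hold for $a(x)=\operatorname{erf}x$, for which $\bar a$ is a rescaled error function. Both also hold for $a(x)=\sin(x+\pi/4)$, for which $|b_j|$ is a positive constant divided by $j!$.

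## 4. Dependence of the Covariance on the Coupling

### 4.1 Complex Coupling

Consider the tube $\mathcal T=\{(z,w)\in\mathbb C^2:\operatorname{Re}z>|\operatorname{Re}w|\}$. For $(z,w)\in\mathcal T$, the form $z\mathcal E_1+w\mathcal E_a$ is closed and sectorial on $\mathcal D$, with non-negative real part. The resolvent of its operator $H(z,w)$ depends holomorphically on $(z,w)$ [16, Theorem VII.4.2]. So does $e^{-H(z,w)}$, which is a contour integral of the resolvent. Therefore

$$\Phi(z,w)=e^{-H(z,w)}f\ \text{ is holomorphic on }\mathcal T,\qquad\|\Phi\|\le\|f\|,\qquad\Phi(t,gt)=e^{-tH_g}f.\tag{6}$$

### 4.2 The First-Order Term

Write $e^{-tH_g}f=u_0(t)+g\,u_1(t)+O(g^2)$. For $F\in\mathcal D$, Duhamel's formula gives

$$\big(F,e^{-tH_g}f-e^{-t\Omega}f\big)=-g\int_0^t\mathcal E_a\big(e^{-(t-t')\Omega}F,\,e^{-t'H_g}f\big)\,dt'.$$

As $g\to0$, the vector $e^{-t'H_g}f$ stays bounded in $\mathcal D$ and converges in $L^2$. It therefore converges weakly in $\mathcal D$, so we may divide by $g$ and pass to the limit.

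Formula (3) and the orthogonality of the Wick powers yield

$$\mathcal E_a\big(I_n(h),I_1(h_1)\big)=n!\,b_{n-1}\int\bar h\,V_n\,h_1(K)\,d\nu^n,\qquad V_n(\mathbf q)=\frac1n\sum_{i=1}^n(K\cdot q_i)^\alpha P(q_i).$$

Hence the $n$-th kernel of $u_1(t)$ is

$$-b_{n-1}V_n\,1_U(K)\int_0^te^{-(t-t')\Omega-t'\omega(K)}\,dt'.$$

Keeping only $t'\le1$, we obtain for all $n\ge1$ and $t\ge1$

$$\|u_1(t)\|^2\ge n!\,b_{n-1}^2\int_{K\in U}V_n^2\,e^{-2t\Omega-2\omega(K)}\,d\nu^n.\tag{7}$$

### 4.3 From First Order to Finite Coupling

We use the following form of the Phragmén–Lindelöf principle [17].

**(PL)** If $R$ is holomorphic and bounded by $M$ on $\operatorname{Re}t\ge t_0$, and has rate at least $\Lambda$, then $\|R(t)\|\le Me^{-\Lambda(t-t_0)}$ for real $t\ge t_0$.

Indeed, for $0\le\Lambda'<\Lambda$ the function $e^{\Lambda'(t-t_0)}R(t)$ has exponential type and is bounded on the sides of the two quadrants. It is thus bounded in the half-plane, and hence bounded by $M$.

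The first lemma is in the spirit of the time-like tube theorem of quantum field theory [18].

**Lemma 1.** *Suppose that $g_i\to g_0\in(-1,1)$, $g_i\ne g_0$, and $\Lambda_U(g_i)\ge\Lambda>0$ for all $i$. Then $u_0$ and $u_1$ have rate at least $\Lambda/(1+|g_0|)$.*

*Proof.* Normalize $\|f\|=1$. Put $b=1-|g_0|$ and $y_i=g_i-g_0$, and assume $|y_i|<b/2$. The function $\Phi_0(t,w)=\Phi(t,g_0t+w)$ is holomorphic and bounded by $1$ where $|\operatorname{Re}w|<b\operatorname{Re}t$. Its Taylor coefficients in $w$ satisfy $\|c_j(t)\|\le(b\operatorname{Re}t)^{-j}$.

We show by induction on $j\ge0$ that $c_j$ has rate at least $\Lambda$. If this holds for all $l<j$, then

$$R_i(t)=(y_it)^{-j}\Big[\Phi_0(t,y_it)-\sum_{l<j}c_l(t)(y_it)^l\Big]$$

has rate at least $\Lambda$, because $\Phi_0(t,y_it)=e^{-tH_{g_i}}f$. Every disc of radius $\frac b2\operatorname{Re}t$ centered on the segment $[0,y_it]$ lies in the domain of $\Phi_0(t,\cdot)$. Taylor's formula and Cauchy's estimate therefore give $\|R_i\|\le(2/b)^j$ on $\operatorname{Re}t\ge1$. By (PL), $\|R_i(t)\|\le(2/b)^je^{-\Lambda(t-1)}$. Since $R_i(t)\to c_j(t)$ as $i\to\infty$, the induction is complete.

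Applying (PL) again gives $\|c_j(t)\|\le(bt_0)^{-j}e^{-\Lambda(t-t_0)}$ for $t\ge t_0>0$. For a given $w$, choose $t_0>2|w|/b$ and sum over $j$. This shows that $\Phi_0(\cdot,w)$ has rate at least $\Lambda$.

Now let $(z_1,w_1)\in\mathcal T$ with $z_1$ real. The function

$$t\mapsto\Phi(z_1+t,\,w_1+g_0t)=\Phi_0(z_1+t,\,w_1-g_0z_1)$$

is bounded by $1$ on $\operatorname{Re}t\ge0$ and has rate at least $\Lambda$. By (PL) its norm is at most $e^{-\Lambda t}$. For $z>2$ and $|w|\le1$, take $t=(z-2)/(1+|g_0|)$, $z_1=z-t$ and $w_1=w-g_0t$. This gives

$$\|\Phi(z,w)\|\le e^{-\Lambda(z-2)/(1+|g_0|)}.$$

Finally, $u_0(z)=\Phi(z,0)$ and $u_1(z)=z\,\partial_w\Phi(z,0)$, so Cauchy's estimate finishes the proof. ∎

The second lemma is a version of Cartan's estimate [17].

**Lemma 2.** *Let $\varphi$ be holomorphic on the unit disc, with values in a Hilbert space. Suppose that $\|\varphi\|\le1$ and $\|\varphi'(0)\|\ge e^{-Q}$, where $Q\ge1$. Then for $0<g_1<1$ and $y>0$,*

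$$\big|\{g\in[-g_1,g_1]:\|\varphi(g)\|<e^{-yQ}\}\big|\le Ce^{-cy},$$

*where $c,C>0$ depend only on $g_1$.*

*Proof.* By projecting on $\varphi'(0)$ we may take $\varphi$ scalar. We may also assume $g_1\ge1/2$. By Cauchy's estimate, $|\varphi(z_*)|\ge e^{-2Q}$ at some point with $|z_*|=1/2$.

Divide $\varphi$ by the Blaschke product of its zeros $z_1,\dots,z_m$ in $|z|\le(1+g_1)/2$. The quotient is bounded by $1$, and evaluation at $z_*$ gives $m\le CQ$. Harnack's inequality, applied to minus the logarithm of the modulus of the quotient, gives

$$-\log|\varphi(g)|\le CQ+\sum_{j=1}^m\log\frac2{|g-z_j|},\qquad|g|\le g_1 .$$

By Hölder's inequality, $\int_{-1}^1\prod_j(2/|g-z_j|)^{1/(2m)}\,dg\le C$. Hence $\int_{-g_1}^{g_1}|\varphi|^{-c/Q}\,dg\le C$, and Markov's inequality gives the claim. ∎

## 5. Relaxation Rates of the Fourier Modes

The slowest joint rate of $n$ waves with total wavevector $k$ is

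$$\omega_n(k)=\min\{\Omega(q_1,\dots,q_n):K=k\}.$$

Let $\omega_*=\inf_n\omega_n$. Let $\omega_a$ be the same infimum taken only over $n=1$ and those $n$ with $b_{n-1}\ne0$.

**Theorem 1.** *Let $\alpha\in\{0,1\}$. For all $g\in(-1,1)$ outside a countable set, every band $U$ satisfies*

$$(1-|g|)\inf_U\omega_*\le\Lambda_U(g)\le(1+|g|)\inf_U\omega_a.\tag{8}$$

*Moreover:*

*(i) If $\alpha=1$, then for these $g$ we have $\Lambda_U(g)=0$ in every band.*

*(ii) If $\alpha=0$ and (H) holds, then $c(1+|k|)\le\omega_*(k)\le\omega_a(k)\le C(1+|k|)$.*

*(iii) If $\alpha=0$ and $b_j\ne0$ for all $j\ge1$, then $\Lambda_U(g)\to\inf_U\omega_*$ as $g\to0$ through arbitrary nonzero values.*

*Proof.* The vector $e^{-tH_g}f$ has mean zero and is supported on $K\in U$. On such vectors $\mathcal E_\Gamma\ge(1-|g|)\inf_U\omega_*$. This proves the lower bound in (8) for every $g$.

The rate of $u_0$ is $\inf_U\omega_1$. The polynomial $V_n$ is nonzero almost everywhere, so by (7) the rate of $u_1$ is at most $\inf_U\omega_n$ whenever $b_{n-1}\ne0$. Lemma 1 then shows that, for each $\Lambda$, all points of the set

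$$\{g:\Lambda_U(g)\ge\Lambda>(1+|g|)\inf\nolimits_U\omega_a\}$$

are isolated. Remove these countable sets for all rational $\Lambda$ and all balls $U$ with rational center and radius. The upper bound follows for such balls. It extends to all bands, because $U'\subset U$ implies $\Lambda_U\le\Lambda_{U'}$.

For (i), combine (5) with $\omega_n(k)\le|k|^2P(k/n)/n$.

For (ii), the inequality $P(q)\ge c(1+|q|)$ gives the lower bound. By (H), there is $n$ with $b_{n-1}\ne0$ and $|k|\le n\le C(1+|k|)$. For this $n$ we have $\omega_n(k)\le np_1$.

In (iii) we have $\omega_a=\omega_*$. The claim follows from the lower bound in (8) and Lemma 1 with $g_0=0$. ∎

### 5.1 Discontinuity at the Linear Model

Take $\alpha=0$, $\eta_0=\eta_1=\xi=\mu=1$ and $a(x)=\sin(x+\pi/4)$. Since $P$ is convex, $\omega_n(k)=nP(k/n)$. At $|k|=2$, formula (1) gives the rate $21$, whereas $\omega_*=\omega_3=133/27\approx4.9$. By (iii), the rate in a narrow band at this wavenumber is close to $4.9$ for every sufficiently small $g\ne0$.

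### 5.2 Interacting Brownian Particles

The argument extends beyond Gaussian fields. Let $\eta$ be a Poisson process of unit intensity on $\mathbb R^d$, now for any $d\ge1$. In this subsection $a$ is a measurable function of the configuration in the unit ball, with $|a|\le1$, that is not almost surely constant. The form

$$\Big\langle\sum_{s\in\eta}\big[1+g\,a\big((\eta\setminus\{s\})-s\big)\big]\,|\nabla_sF|^2\Big\rangle$$

describes Brownian particles whose diffusivity depends on their neighbors, as in [10,11]. Define $C_U$ and $\Lambda_U$ from the centered particle density.

**Theorem 2.** *For this particle system and all but countably many $g\in(-1,1)$, $\Lambda_U(g)=0$ in every band.*

*Proof.* We use the Mecke formula and the Poisson chaos expansion [19]. They write the form as $\int\langle[1+g\,a(\eta-s)]\,|\mathbf DF(s)|^2\rangle\,ds$, with $\mathbf D$ given by (3) for $P=1$ and $\alpha=1$.

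Write $a=\sum_jI_j(a_j)$. The kernels $a_j$ are Fourier transforms of compactly supported square-integrable functions, so they are bounded and real-analytic. Section 4 applies with $b_{n-1}V_n$ replaced by

$$\frac1n\sum_i(K\cdot q_i)\,a_{n-1}(\mathbf q\setminus q_i).$$

Suppose that $a_{n-1}(q_1,\dots,q_{n-1})\ne0$, and let $q_n\to\infty$. The last term grows quadratically and the others at most linearly. Thus the sum is nonzero almost everywhere whenever $a_{n-1}\not\equiv0$.

Infinitely many $a_j$ are nonzero. Otherwise, for each bounded $\phi\ge0$ on the ball, the mean of $a$ under intensity $1+z\phi$ would be a polynomial in $z$ that is bounded for $z\ge0$, and hence constant. Its coefficients pair the kernels with $\phi^{\otimes j}$, so polarization would give $a_j=0$ for all $j\ge1$.

Since $\omega_n(k)=|k|^2/n$, the proof of Theorem 1(i) now applies. ∎

## 6. The Diffusion Cascade

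We return to the SSRF and take $\alpha=1$. For a band $U$ with $\kappa=\operatorname{dist}(0,U)>0$, put

$$\Psi_U(\tau,g)=\log\frac{C_U(0)}{C_U(\tau)}.$$

**Theorem 3.** *Fix $0<g_1<1$. There are $c,C>0$, depending only on $d,P,a,g_1$, with the following properties. The meaning of "large $\tau$" may also depend on $U$.*

*(a) For $d=1,2,3$,*

$$\int_{-g_1}^{g_1}\liminf_{\tau\to\infty}\frac{\Psi_U(\tau,g)}{\sqrt{\tau\log\tau}}\,dg\le C\kappa .$$

*If (H) holds, then for all large $\tau$ and all $y>0$,*

$$\big|\{g\in[-g_1,g_1]:\Psi_U(\tau,g)>y\,\kappa\sqrt{\tau\log\tau}\}\big|\le Ce^{-cy},\tag{9}$$

*and $\Psi_U(\tau,g)=O(\sqrt{\tau\log\tau}\,\log\log\tau)$ for almost every $g$.*

*(b) If (S) holds, then for every $|g|\le g_1$ and all large $\tau$,*

$$\Psi_U(\tau,g)\ge\begin{cases}c\,\kappa\sqrt{\tau\log\tau},&d=2,3,\\ c\min(\kappa,1)\sqrt\tau,&d=1.\end{cases}$$

The two parts combine as follows. Under (S), in $d=2,3$ and for almost every $g$,

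$$0<\liminf_{\tau\to\infty}\frac{\Psi_U(\tau,g)}{\sqrt{\tau\log\tau}}<\infty .$$

If (H) also holds, the mean of $\Psi_U$ over $[-g_1,g_1]$ lies between two constant multiples of $\kappa\sqrt{\tau\log\tau}$ at all large lags.

Under (S) and (H), in $d=1,2,3$ and for almost every $g$,

$$C_U(\tau)=\exp\big(-\tau^{1/2+o(1)}\big).$$

By monotonicity in $U$, one null set of couplings serves for all these bands.

### 6.1 Lower Bound on the Covariance

We prove part (a). Choose $k_0\in U$ with $|k_0|\le2\kappa$, and a ball around $k_0$ of radius $r_0\le|k_0|/4$ contained in $U$. Restrict the integral (7) to $|q_i-k_0/n|<r_0/n$ for all $i$. On this set, for large $n$,

$$K\in U,\qquad V_n\ge\frac{p_0\kappa^2}{4n},\qquad\Omega\le\frac{9p_1\kappa^2}{n}.$$

The set has $\nu^n$-measure at least $(c_Un^{-d})^n$ for some $c_U>0$. Thus, whenever $n$ is large, $|b_{n-1}|\ge n^{-Bn}$ and $t\ge1$,

$$\log\frac{\|f\|}{\|u_1(t)\|}\le(B+d)\,n\log n+\frac{9p_1\kappa^2t}{n}.\tag{10}$$

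By (5), infinitely many $n$ qualify with $B=2$. At the corresponding times $t=\kappa^{-2}n^2\log n$, the right side of (10) is at most $C\kappa\sqrt{t\log t}$. Under (H) this bound holds for every large $t$, since we can choose a qualifying $n$ comparable to $\kappa\sqrt{t/\log t}$.

Apply Lemma 2 to $\varphi(g)=\Phi(t,gt)/\|f\|$, which is allowed by (6). We obtain (9) with $\tau=2t$: along a sequence in general, and for all large $\tau$ under (H). Integration in $y$ and Fatou's lemma give the first assertion of (a).

For the last assertion, take $\tau=2^j$ and $y=2c^{-1}\log j$ in (9). Then apply the Borel–Cantelli lemma and the monotonicity of $\Psi_U$ in $\tau$. ∎

### 6.2 Counting Soft Waves

We turn to part (b). Write $H=H_g$ and $\gamma=1-g_1$, so that $\gamma\le\Gamma\le2$. By (S), $|\Gamma^{(m)}|\le M\,m!\,\sigma^{-m}$ on the real axis, for some constant $M$.

Fix a large integer $n$ and put $r=\kappa/(2n)$. Call a wave *soft* if $|q|\le r$, and let $N$ be the number of soft waves. Define

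$$\beta=\frac3\sigma\sqrt{n\,\nu\{|q|\le r\}}\le C\kappa^{d/2}n^{(1-d)/2}.$$

If $d=1$, we replace $\kappa$ throughout by $\min(\kappa,\kappa_0)$, with $\kappa_0$ so small that $\beta\le1/2$. If $d=2,3$, then $\beta\le1/2$ for large $n$.

The nonlinearity rarely creates several soft waves at once:

$$\|1_{N\ge i}\,\Gamma(X(s))\,1_{N\le j}\|\le M\beta^{i-j},\qquad0\le j<i\le n.\tag{11}$$

To see this, split $X=X_<+X_>$ into its soft part and the rest, and expand $\Gamma$ about $X_>(s)$. The terms of degree less than $i-j$ in $X_<(s)$ cannot raise $N$ to $i$. The remainder is at most $M|X_<(s)/\sigma|^{i-j}$. Repeated use of (2) with $\phi=1$ gives (11).

Set $\lambda=\gamma^2p_0\kappa^2/(16n)$ and introduce the bounded operators

$$A=(\Omega+\lambda)^{-1/2}(H+\lambda)(\Omega+\lambda)^{-1/2},\qquad G=A^{-1},$$

$$S=\lambda^{1/2}(\Omega+\lambda)^{-1/2},\qquad T=\lambda(H+\lambda)^{-1}=SGS.$$

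Here $A$ is defined through its form, and $\gamma\le A\le2$.

Let $\Pi_j=1_{N=j}$ for $j<n$, and $\Pi_n=1_{N\ge n}$. For an operator $R$ write $R_{ij}=\Pi_iR\Pi_j$. We repeatedly use the following fact: if $\|R_{ij}\|\le e_{i-j}$, then $\|R\|\le\sum_me_m$.

Marking a wave lowers the number of unmarked soft waves by at most one. Hence (11) gives

$$\|A_{ij}\|\le M\beta^{|i-j|-1},\qquad|i-j|\ge2.\tag{12}$$

For $\theta\ge1$, let $W_\theta=\theta^{\min(N,n)}$.

**Proposition 1.** *There are $c,C_0>0$, independent of $U$, such that $\|W_\theta TW_\theta^{-1}\|\le C_0$ for all large $n$. Here $\theta=e^c$ if $d=1$, and $\theta=n^c$ if $d=2,3$.*

We prove this in Sections 6.3 and 6.4. First we deduce Theorem 3(b), taking $C_0\ge1$.

If $K\in U$ and $N<n$, the waves that are not soft satisfy $\sum|q_i|\ge\kappa/2$. Hence $\Omega\ge p_0r\kappa/2=4\lambda/\gamma^2$. Since $\|S\|\le1$ and $\|G\|\le1/\gamma$, it follows that $\|T(1-\Pi_n)F\|\le\|F\|/2$ for $F$ supported on $K\in U$.

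The vectors $T^mf$ are supported on $K\in U$, and $W_\theta f=f$. Consequently,

$$\|T^{m+1}f\|\le\tfrac12\|T^mf\|+\|\Pi_nT^mf\|\le\tfrac12\|T^mf\|+C_0^m\theta^{-n}\|f\|.$$

For $m=\lfloor n\log\theta/\log(2C_0)\rfloor$, iteration gives $\|T^mf\|\le3\cdot2^{-m}\|f\|$. Since $e^{-x}\le(1+x)^{-1}$ for $x\ge0$, the spectral theorem yields

$$C_U(\tau)\le9\cdot4^{-m}\,C_U(0)\qquad\text{for }\tau\ge2m/\lambda .$$

Given $\tau$, take the largest $n$ allowed by this condition. In $d=2,3$ we have $m\asymp n\log n$ and $\kappa^2\tau\asymp n^2\log n$, so $m\asymp\kappa\sqrt{\tau\log\tau}$. In $d=1$ we have $m\asymp n\asymp\kappa\sqrt\tau$. This proves Theorem 3(b).

### 6.3 The Case of One Dimension

Here the argument of Combes and Thomas [20] suffices. Conjugation by $W_\theta$ multiplies the block $A_{ij}$ by $\theta^{i-j}$. By (12) and $\beta\le1/2$, there is a fixed $\theta_0>1$ with $\|W_{\theta_0}AW_{\theta_0}^{-1}-A\|\le\gamma/2$. Therefore $\|W_{\theta_0}GW_{\theta_0}^{-1}\|\le2/\gamma$.

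Since $S$ commutes with the weight, this proves Proposition 1 for $d=1$. In every dimension it also gives

$$\|G_{ij}\|\le(2/\gamma)\,\theta_0^{-|i-j|}.\tag{13}$$

### 6.4 The Case of Two and Three Dimensions

Although $\beta\to0$ now, the blocks $A_{j,j\pm1}$ need not be small. A soft wave can turn into a group of waves with large wavevectors, and such a group can turn back into a soft wave. We show that the two processes nearly cancel in the count. The argument is one of homogenization, with a frequency cutoff regularizing the corrector.

In this subsection the constants $C$ may depend on $\kappa$, but the exponents $c>0$ do not. Put $E=n^{-1/2}$ and $\|F\|_\pm=\|(\Omega+\lambda)^{\pm1/2}F\|$.

**Lemma 3.** *Let $d=2,3$ and $0\le j\le n$, and let $h$ be supported on $\{N=j,\ \Omega\le E\}$. For large $n$ there is $u^\sharp\in\mathcal D$, supported on $\{j-1\le N\le j\}$, such that*

$$\|(H+\lambda)^{-1}h-u^\sharp\|_+\le Cn^{-c}\|h\|_- .$$

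*Proof.* **Step 1: a comparison problem.** Put $\rho=n^{-1/8}$, so that $r<\rho$ and $E<p_0\rho^2$ for large $n$. Call a wave *long* if $|q|\le\rho$, and *short* otherwise. Split $X=X_L+X_S$ and $\Omega=\Omega_L+\Omega_S$ accordingly. Split $\mathbf D=\mathbf D_L+\mathbf D_S$ according to the marked wave.

Let $\chi$ be the indicator that there are no short waves, and define

$$\mathbf D^\sharp=\mathbf D_L\chi+\mathbf D_S,\qquad\Gamma^\sharp=\Gamma(X_S(s)),\qquad\mathcal E^\sharp(v,u)=(\mathbf D^\sharp v,\Gamma^\sharp\mathbf D^\sharp u).$$

This form is closed on the form domain of $\Omega_L\chi+\Omega_S$, which contains $\mathcal D$. Let $u^\sharp$ solve

$$\mathcal E^\sharp(v,u^\sharp)+\lambda(v,u^\sharp)=(v,h)\quad\text{for all }v\text{ in that domain}.\tag{14}$$

Let $\pi\mathbf q$ be the configuration obtained from $\mathbf q$ by merging its short waves, if there are any, into one wave carrying their sum. On the range of $\mathbf D^\sharp$, the merged configuration consists of the unmarked long waves and one further wave. That wave is the sum of the marked wave and the unmarked short waves.

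Multiplication by $\Gamma^\sharp$ does not affect the unmarked long waves. It also preserves the sum just described, because it commutes with joint translations of $s$ and $X_S$. Thus the operator of $\mathcal E^\sharp$ commutes with all bounded functions of $\pi\mathbf q$.

Since $h$ has no short waves, $u^\sharp$ is supported on

$$\mathcal S=\{\mathbf q:N(\pi\mathbf q)=j,\ \Omega(\pi\mathbf q)\le E\}.$$

On $\mathcal S$ we have $j-1\le N\le j$ and $\Omega_L\le E$. In particular $u^\sharp\in\mathcal D$. Because $E<p_0\rho^2$, no configuration in $\mathcal S$ has exactly one short wave.

**Step 2: a weighted estimate.** Let $\ell(\mathbf q)$ be the largest integer $l\ge1$ such that some short wave has $|q|\le2^{-l}$, and let $\ell=0$ if there is no such integer. Put $Y=2^{\delta\ell}$, with $0<\delta\le1/4$ to be chosen. The constants in this step do not depend on $\kappa$, $n$ or $\delta$.

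For $l>l'$, consider $B=\{\rho<|q|\le2^{-l}\}$. Configurations with $\ell=l$ have a wave in $B$, and those with $\ell=l'$ have none. So the block of $\Gamma(X_S-X_B)$ between them vanishes. Since $\Gamma$ is Lipschitz, (2) gives

$$\|1_{\ell=l}\,\Gamma^\sharp\,1_{\ell=l'}\|\le C\,\nu(B)^{1/2}\le C\,2^{-ld/2}.$$

Summing over these blocks and their adjoints, we find

$$\|Y\Gamma^\sharp Y^{-1}-\Gamma^\sharp\|\le C\sum_{l>l'\ge0}2^{-ld/2}\big(2^{\delta(l-l')}-1\big)\le C\delta.\tag{15}$$

Next let $Z=Y^+/Y\ge1$. In any configuration, at most one wave has the property that its removal lowers $\ell$, say from $l$ to $l'$. This wave has $|q|\le2^{-l}$. In $\mathcal S$ there is another short wave, whose modulus exceeds $2^{-l'-1}$. Hence $\omega(q)\le C\,4^{-(l-l')}\Omega_S$. Using (4) and $y^\delta-1\le\delta y$ for $y\ge1$, we get

$$\|(Z^{\pm1}-1)\mathbf D^\sharp v\|\le C\delta\,\|\mathbf D^\sharp v\|\qquad\text{for }v\text{ supported on }\mathcal S.\tag{16}$$

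By (15) and (16), we can fix $\delta$ so small that, for these $v$,

$$\operatorname{Re}\mathcal E^\sharp(Yv,Y^{-1}v)=\operatorname{Re}\big(Z\mathbf D^\sharp v,\ Y\Gamma^\sharp Y^{-1}Z^{-1}\mathbf D^\sharp v\big)\ge\tfrac\gamma2\|\mathbf D^\sharp v\|^2 .$$

Take $v=Yu^\sharp$ and test (14) with $Yv$. Since $Yh=\chi h=h$,

$$\tfrac\gamma2\|\mathbf D^\sharp v\|^2+\lambda\|v\|^2\le\|h\|_-\|\chi v\|_+\le\|h\|_-\big(\|\mathbf D^\sharp v\|^2+\lambda\|v\|^2\big)^{1/2}.$$

Write $J=\Gamma^\sharp\mathbf D^\sharp u^\sharp$. Using $1\le Y\le Y^+$ and (15), we conclude that

$$\|\mathbf D^\sharp u^\sharp\|+\|YJ\|\le C\|h\|_-.\tag{17}$$

**Step 3: the error.** For any $v\in\mathcal D$, the difference $\mathcal E_\Gamma(v,u^\sharp)-\mathcal E^\sharp(v,u^\sharp)$ equals

$$\big(\mathbf Dv,\Gamma\,\mathbf D_L(1-\chi)u^\sharp\big)+\big(\mathbf Dv,(\Gamma-\Gamma^\sharp)\mathbf D^\sharp u^\sharp\big)+\big(\mathbf D_L(1-\chi)v,J\big).\tag{18}$$

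For the first term, recall that $\Omega_L\le E$ on $\mathcal S$, while $\Omega_S\ge p_0\rho^2$ where $\chi=0$. Hence

$$\|\mathbf D_L(1-\chi)u^\sharp\|^2\le\frac{E}{p_0\rho^2}\,\|\mathbf D^\sharp u^\sharp\|^2 .$$

For the second term, $|\Gamma-\Gamma^\sharp|\le C|X_L(s)|$. Apply (2) with $\phi=1$ on the soft waves, and with $\phi=\omega$ on $r<|q|\le\rho$. Since $d\ge2$, this gives

$$\|X_L\mathbf D^\sharp u^\sharp\|^2\le C\big(\rho^d+nr^d+E\log(1/r)\big)\|\mathbf D^\sharp u^\sharp\|^2\le Cn^{-1/4}\|\mathbf D^\sharp u^\sharp\|^2 .$$

For the third term, the unmarked long waves of $J$ have $\Omega_L\le E$. So only the part $v'$ of $(1-\chi)v$ with $\Omega_L\le E+p_1\rho^2$ contributes. On its support, $\Omega_S\ge p_04^{-\ell-1}$ and $2^\ell\le1/\rho$. Therefore $\Omega_LY^{-2}\le C\rho^{2\delta}\Omega_S$ there, and

$$|(\mathbf D_Lv',J)|=|(\mathbf D_LY^{-1}v',YJ)|\le C\rho^\delta\|\mathbf Dv\|\,\|YJ\|.$$

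Together with (17), these estimates bound (18) by $Cn^{-c}\|v\|_+\|h\|_-$. Now take $v=(H+\lambda)^{-1}h-u^\sharp$. By (14), the expression (18) equals $-\mathcal E_\Gamma(v,v)-\lambda\|v\|^2$, whose modulus is at least $\gamma\|v\|_+^2$. The lemma follows. ∎

*Proof of Proposition 1 for $d=2,3$.* We first show that, for large $n$ and some $\varepsilon=n^{-c}\ge\beta$,

$$\|T_{ij}\|\le\varepsilon\quad(i\ne j),\qquad\|G_{ij}\|\le\varepsilon\quad(|i-j|\ge2).\tag{19}$$

By symmetry we may take $i>j$. Lemma 3 gives $\|G_{ij}1_{\Omega\le E}\|\le Cn^{-c}$, while $\|S1_{\Omega>E}\|\le(\lambda/E)^{1/2}$. Since $T=SGS$, the first bound follows.

For the second bound, let $h$ be supported on $N=j\le n-2$, with no restriction on $\Omega$. Normalize $\|h\|_-=1$ and put $u=(H+\lambda)^{-1}h$, so that $\|u\|_+\le1/\gamma$.

If $h'$ is supported on $\{N=j+2,\ \Omega\le E\}$, the approximation to $(H+\lambda)^{-1}h'$ from Lemma 3 is orthogonal to $h$. By duality,

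$$\|1_{N=j+2,\,\Omega\le E}\,u\|_+\le Cn^{-c}.\tag{20}$$

Let $\Pi=1_{N\ge j+2}$. Testing the equation for $u$ with $\Pi u$ gives

$$\gamma\|\Pi u\|_+^2\le\big|\big(\mathbf D\Pi u,\Gamma\,\mathbf D(1-\Pi)u\big)\big|.$$

The vector $\mathbf D(1-\Pi)u$ has at most $j+1$ unmarked soft waves. By (11), the part of $\mathbf D\Pi u$ with at least $j+2$ unmarked soft waves contributes at most $C\beta$.

The remaining part of $\mathbf D\Pi u$ arises by marking a soft wave in $1_{N=j+2}u$. There the soft waves contribute at most $p_1nr^2$ to $\Omega$. Splitting at $\Omega=E$ and using (4) and (20), we bound the norm of this part by $Cn^{-c}+C(nr^2/E)^{1/2}$. Hence $\|\Pi u\|_+\le Cn^{-c}$ with a smaller $c$, which completes the proof of (19).

Let $G^\flat=\sum_{|i-j|\le1}G_{ij}$. By (13) and (19),

$$\|G-G^\flat\|\le\sum_{|m|\ge2}\min\big(\varepsilon,\,C\theta_0^{-|m|}\big)\le C\varepsilon^{1/2}.$$

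So $R=1-AG^\flat=A(G-G^\flat)$ has norm at most $C\varepsilon^{1/2}$. By (12), it also satisfies $\|R_{ij}\|\le C\beta^{|i-j|-2}$ for $|i-j|\ge3$.

Choose $\theta=\varepsilon^{-1/8}$ and write $W=W_\theta$. Then

$$\|WRW^{-1}\|\le C\big(\theta^2\varepsilon^{1/2}+\theta^3\varepsilon\big)\le C\varepsilon^{1/4}.$$

We have $G-G^\flat=G^\flat R(1-R)^{-1}$ and $\|WG^\flat W^{-1}\|\le C\theta$. It follows that $\|W(G-G^\flat)W^{-1}\|\le C\varepsilon^{1/8}$.

Finally, $SG^\flat S=\sum_{|i-j|\le1}T_{ij}$. By (19), its conjugate by $W$ has norm at most $1+2\theta\varepsilon$. Hence $\|WTW^{-1}\|\le2$ for large $n$. ∎

## 7. Conclusions

For all but countably many couplings, a bounded field-dependent kinetic coefficient removes exponential relaxation from every band of the conserved Spartan model, although the spatial law is unchanged. Under (S) and (H), the decay at almost every coupling is a stretched exponential with exponent $1/2$, as predicted in [7]. In two and three dimensions its logarithm has order $-|k|\sqrt{\tau\log\tau}$ in the mean over the coupling, which determines both the dependence on the wavenumber and the logarithmic correction. For the non-conserved dynamics of [1], under (H), the relaxation rate at generic coupling is linear in $|k|$.

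These results concern long lags. They do not prevent (1) from being a good approximation at moderate lags and weak coupling.

Three questions remain open. First, the exceptional set of couplings contains $g=0$, and we do not know whether it contains any other point. Second, in $d=1$ our bounds differ by $\sqrt{\log\tau}$, so they do not settle the dependence on $k$ raised by the simulations of [9]. Third, we have not treated Langevin equations with a non-quadratic Hamiltonian, whose equilibrium measure itself depends on the coupling.
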